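# Bounded-Regret Edge-Assisted Information Selection for Bandwidth- and Computation-Constrained Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sensor may transmit only a fraction $\varphi_*$ of its observations, and the edge server that tunes its filter sees only what is transmitted. We show that the total price of learning the filter can stay bounded forever. For every class of VC dimension $d$ and every slack $\varepsilon$, we construct a protocol that respects the channel limit on every run. Under any distribution of features and labels, and at every horizon, it misses in expectation only $O((d/\varepsilon)\log(1/\varepsilon))$ more positives than the best filter in the class with transmission probability at most $\varphi_*-\varepsilon$. This order is optimal. We also determine how many linear tests the sensor needs for bounded regret against halfspaces in $\mathbb R^D$. A disjunction of tests needs exactly $D$, while a randomized decision tree needs depth $(1+o(1))\log_2 D$. Below these thresholds, regret grows at least logarithmically in time.**

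***Index Terms*—Internet of Things, information selection, censored feedback, VC dimension, linear decision trees.**

## I. Introduction

In many Internet-of-Things systems, the device that sees the data cannot interpret it, and the server that can interpret it cannot receive all of it. The sensor therefore runs a cheap filter, which the edge server corrects using the observations that get through. A wrong filter may withhold the very observations that would expose it.

Burago and Levorato [1] formulated this problem for linear filters under a bandwidth limit. They proved that a penalized stochastic gradient procedure reaches the constraint and first-order optimality conditions along subsequences. Two design questions remain. How many observations of interest are lost to learning over the life of the system? And how complex must the sensor be to keep that loss small?

For policies in general, contextual bandits with knapsacks [2] give regret of order $\sqrt T$ over $T$ slots. Nearly constant regret is known under nondegeneracy assumptions on the instance [3]. The closest horizon-free results concern prediction with abstention [4], [5]. With a known feature distribution and noiseless labels from a class of VC dimension $d$, an abstention rate $\varepsilon$ allows $O(d\log(1/\varepsilon))$ mistakes in total. The extension to arbitrary labels in [6] needs small bracketing numbers and has bounds polynomial in $T$. The works [4]–[6] allow adversarial insertions, which we do not, but their learner sees every feature vector.

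We prove that any fixed bandwidth slack makes the regret bounded in time, with an unknown distribution, arbitrary labels, and both features and labels censored. The results are as follows.

| Benchmark class | Filter run by the sensor | Worst-case regret |
|---|---|---|
| VC dimension $d$ | unrestricted | $\Theta((d/\varepsilon)\log(1/\varepsilon))$ |
| halfspaces in $\mathbb R^D$ | disjunction of $D$ linear tests | $O((D^2/\varepsilon)\log(D/\varepsilon))$ |
| halfspaces in $\mathbb R^D$ | disjunction of $D-1$ linear tests | $\Omega_D(\log\varepsilon T)$ |
| halfspaces in $\mathbb R^D$ | tree of depth $\lceil\log_2D\rceil+4$ | $O((D^2/\varepsilon^2)\log 2D)$ |
| halfspaces in $\mathbb R^D$ | tree of depth $\le\log_2D-\log_2\log_2D-1$ | $\Omega_D(\log\varepsilon T)$ |

The lower bounds hold for $\varphi_*\le1/2$, small $\varepsilon$, $d\ge10$ and $D\ge2$. In particular, no update rule can give bounded regret to the single-hyperplane filter of [1], yet logarithmically many inner products per observation suffice.

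## II. Lifetime Selection Problem

In slot $t$ the sensor acquires an observation with features $x_t\in X$. The reference rule at the edge would assign it a label $y_t\in\{0,1\}$, and the observation is *positive* if $y_t=1$. The pairs $(x_t,y_t)$ are i.i.d. with an unknown law $P$. The label need not be a function of the features.

Before each slot, a *protocol* installs a filter $A_t\subseteq X$, chosen from the pairs received so far and internal randomness. The edge receives $(x_t,y_t)$ exactly when $s_t\triangleq\mathbb 1[x_t\in A_t]$ equals one. The protocol is *admissible* if, for every $P$, almost surely

$$\sum_{t\le T}s_t\le\varphi_*T\quad\text{for all }T.\tag{1}$$

For a randomized filter that passes $x$ with probability $f(x)$, define the *load* and the *yield*

$$\varphi(f)\triangleq\mathbb E f(x),\qquad c(f)\triangleq\mathbb E[yf(x)].$$

Sets are identified with their indicators. The expected number of positives missed in excess of a fixed filter $h$ is

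$$\operatorname{Reg}_T(h)\triangleq Tc(h)-\mathbb E\sum_{t\le T}y_ts_t.\tag{2}$$

Fix a class $\mathcal H$, a limit $\varphi_*\le1$ and a slack $0<\varepsilon\le\min\{\varphi_*,1/2\}$. The *lifetime regret* is the supremum of (2) over all $P$, all $T$, and all $h\in\mathcal H$ with $\varphi(h)\le\varphi_*-\varepsilon$.

Slack does not make this quantity finite for a trivial reason. Spending it on random transmissions recovers only a small fraction of the positives that a filter misses. If the benchmark misses none, the protocol must miss only finitely many.

General classes are assumed countable, to avoid measurability questions. For $X=\mathbb R^D$ we write $\bar x=(1,x)$, and a *halfspace* is a set $\{x:\langle w,\bar x\rangle<0\}$. A *linear test* decides membership in a halfspace. A *tree* is a binary decision tree of linear tests whose leaves transmit or withhold. Computation at the edge is unrestricted.

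## III. Unbounded-Horizon Challenges

A filter that only approximates $h$ loses positives at a constant rate. We need a finite family of evolving filters, one of which uses a little more bandwidth than $h$ and loses only a bounded amount of yield in total.

Suppose that the edge has three independent i.i.d. streams from $P$, called *net points*, *decoys* and *scores*. The first two are cut into blocks of length $n$. Section IV obtains all three within the bandwidth limit.

An *$(n,N,R)$-cover* of $\mathcal H$ builds $N$ *candidates* from one block $S$ of net points. A candidate is a sequence of randomized filters $f_1,f_2,\dots$, where $f_i$ depends on $S$, the first $i-1$ scores, and the first $J_i\triangleq\lceil i/n\rceil$ decoy blocks. For every $P$ and $h\in\mathcal H$, with probability at least $1-1/(2n)$ over $S$, some candidate must satisfy, conditionally on $S$,

$$\sup_I\ \mathbb E\sum_{i\le I}\big(c(h)-c(f_i)\big)\le R,\qquad \sum_{i\ge1}\Pr\big[\varphi(f_i)>\varphi(h)+\varepsilon/2\big]\le1.\tag{3}$$

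### A. Covering an Arbitrary VC Class

One might try to enclose every $h$ in one of a few fixed, slightly larger sets. No bound on the number of such *containers* depends only on $d$ and $\varepsilon$, as projective planes show [7]. Our candidates therefore keep learning. We begin with an offset form of the symmetrization argument of [8].

**Lemma 1.** *Given a countable class $\mathcal A$ of VC dimension at most $d$, where $1\le d\le n$, let $\#A$ count which of $n$ i.i.d. points fall in $A$, and let $\Lambda\triangleq d\ln(2en/d)$. Then*

$$\mathbb E\sup_{A\in\mathcal A}(3/2)^{\#A-2n\varphi(A)}\le e^\Lambda,\qquad \mathbb E\sup_{A\in\mathcal A}(3/2)^{n\varphi(A)-2\#A}\le e^\Lambda.$$

*Proof.* Let $\#'$ count a second, independent sample. By Jensen's inequality, both quantities are at most $\mathbb E\sup_A(3/2)^{\#A-2\#'A}$. Pair the two samples and swap each pair at random. For fixed $A$, a pair contributes an expected factor of $1$, $2/3$, or $(3/2+4/9)/2<1$. By the Sauer–Shelah lemma, $\mathcal A$ has at most $e^\Lambda$ traces on the $2n$ points. Summing over them proves the claim. □

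The next construction treats decoys as artificial positives and passes everything accepted by any highest-scoring hypothesis. Perturbation by random examples is known from [9], and a related optimistic acceptance rule appears in [10]. Here the increments of one maximum account exactly for both yield and excess load.

**Lemma 2.** *Every class of VC dimension at most $d$, $d\ge1$, has a cover with $n=O((d/\varepsilon)\ln(1/\varepsilon))$ and $\ln N,\ R=O(d\ln(1/\varepsilon))$.*

*Proof.* Put $r=\varepsilon/26$ and $n=d\lceil(C/\varepsilon)\ln(1/\varepsilon)\rceil$, with the absolute constant $C$ large enough that $nr\ge5\Lambda$. Note that $e^\Lambda\ge2n$.

*1. Candidates.* Partition $\mathcal H$ into at most $e^\Lambda$ cells according to the trace on $S$. Each cell $\mathcal C$, with a representative $h_0$, gives one candidate. Repeat candidates if needed so that $N=\lfloor e^\Lambda\rfloor$.

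For $h'\in\mathcal C$, let $V_{i,b,j}(h')$ be the sum of two counts:

- the positives in $h'$ among the first $i-1$ scores;
- the points in $h'\setminus h_0$ among the first $j$ decoys of block $b$.

Let $M_{i,b,j}$ be the maximum of $V_{i,b,j}$ over $\mathcal C$, and let $U_{i,b,j}$ be the union of all maximizers. The filter $f_i$ is $h_0\cup U_{i,b,j}$, with $b$ uniform in $\{1,\dots,J_i\}$ and $j$ uniform in $\{0,\dots,n-1\}$.

Let $(x,y)$ be score $i$, and let $x'$ be decoy $j+1$ of block $b$. Since $V$ is integer-valued,

$$M_{i+1,b,j}-M_{i,b,j}=y\,\mathbb 1[x\in U_{i,b,j}],\tag{4}$$

$$M_{i,b,j+1}-M_{i,b,j}=\mathbb 1[x'\in U_{i,b,j}\setminus h_0].\tag{5}$$

*2. Size of the cell.* Let $\mathcal C$ be the cell of $h$. Apply Lemma 1 and Markov's inequality to the sets $h'\triangle h$. Except with probability $e^\Lambda(2/3)^{nr}\le1/(2n)$, every $h'\in\mathcal C$ has $\varphi(h'\triangle h)\le r$. Condition on such an $S$. Then $\varphi(h_0)\le\varphi(h)+r$, and $\varphi(h'\setminus h_0)\le2r$ throughout $\mathcal C$.

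Let $Z_b\triangleq M_{1,b,n}$, which depends only on decoy block $b$. Lemma 1 for the sets $h'\setminus h_0$, followed by Jensen's inequality, gives

$$\mathbb E(3/2)^{Z_b}\le e^\Lambda(3/2)^{4nr}\le e^{2nr},\qquad\mathbb EZ_b\le5nr.\tag{6}$$

*3. Yield.* Summing (4) and using $h\in\mathcal C$,

$$\sum_{i\le I}\mathbb E\,c(U_{i,b,j})=\mathbb E[M_{I+1,b,j}-M_{1,b,j}]\ge Ic(h)-5nr.$$

Each expectation on the left is the same for all $b$. Averaging over $j$ therefore gives the first part of (3) with $R=5nr$.

*4. Load.* Fix $i$, condition on the scores, and put $u_{b,j}=\varphi(U_{i,b,j}\setminus h_0)$. Given the earlier decoys, the increment (5) is a Bernoulli variable $Y$ with mean $u_{b,j}$, so $\mathbb E(2/3)^Y\le e^{-u_{b,j}/3}$. The increments within block $b$ sum to at most $Z_b$. Hence

$$\mathbb E\Big[e^{\sum_ju_{b,j}/3}\,(2/3)^{Z_b}\Big]\le1.$$

The Cauchy–Schwarz inequality and (6) give $\mathbb E\,e^{\sum_ju_{b,j}/6}\le e^{nr}$. The blocks are independent, so the average of $u_{b,j}$ over $b\le J_i$ and $j<n$ exceeds $12r$ with probability at most $e^{-J_inr}$. Outside this event, $\varphi(f_i)\le\varphi(h)+13r=\varphi(h)+\varepsilon/2$. Finally, $\sum_ie^{-J_inr}=n/(e^{nr}-1)\le1$. □

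### B. Covering Halfspaces with $D$ Tests

The unions in Lemma 2 may be expensive to evaluate. For halfspaces we adapt the Carathéodory construction of containers in [7].

**Lemma 3.** *Given a finite sample $S\subset\mathbb R^D$ and a halfspace $h$, there are $1\le m\le D$ affine functions $\psi_k$ and numbers $a_k>0$ such that*

1) *$h\subseteq\{x:\sum_ka_k\psi_k(x)<0\}$;*
2) *every $\psi_k$ is nonnegative on $S\setminus h$;*
3) *the coefficient vector of each $\psi_k$ is a unit normal to $D$ independent vectors, taken from $\{\bar x:x\in S\}$ and the standard basis of $\mathbb R^{D+1}$.*

*Proof.* If $h$ is empty, take $\psi_1\equiv1$. If $S\subseteq h$, take $\psi_1\equiv-1$. Otherwise write $h=\{\langle w,\bar x\rangle<0\}$ and lower the constant term of $w$ until $\min_{x\in S\setminus h}\langle w,\bar x\rangle=0$. This enlarges the halfspace and leaves $w\ne0$. Let $x_0$ attain the minimum.

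Fix a closed orthant containing $w$. Consider the vectors $v$ in it with $\langle v,\bar x_0\rangle=0$ and $\langle v,\bar x\rangle\ge0$ on $S\setminus h$. They form a pointed polyhedral cone of dimension at most $D$. By Carathéodory's theorem, $w$ is a positive combination of at most $D$ of its extreme rays. Each such ray is cut out by $D$ independent tight constraints. □

We bound the load by sample compression [11]. Suppose that there are $N$ *descriptions*, with $\ln N=O(D^2\ln(n+D))$. Each names at most $3D^2$ positions in $S$ and defines a set $W$ from the points at those positions. If $\varphi(X\setminus W)>\varphi(h)+\varepsilon/4$, every other sample point falls outside $W\cup h$ with probability above $\varepsilon/4$. Thus, except with probability $N(1-\varepsilon/4)^{n-3D^2}$, all descriptions satisfy

$$S\setminus h\subseteq W\quad\Longrightarrow\quad\varphi(X\setminus W)\le\varphi(h)+\varepsilon/4.\tag{7}$$

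This probability is at most $1/(2n)$ for a choice of parameters with

$$n=O\big((D^2/\varepsilon)\ln(D/\varepsilon)\big),\qquad\ln N=O\big(D^2\ln(D/\varepsilon)\big).\tag{8}$$

**Lemma 4.** *Halfspaces have a cover with parameters (8) and $R=0$ whose filters are unions of at most $D$ halfspaces.*

*Proof.* A description lists $m$ and, for each $\psi_k$, its $D$ defining vectors and a sign. Put $W=\{x:\psi_k(x)\ge0\text{ for all }k\}$, or $W=\varnothing$ if the description is degenerate. The candidate always uses $X\setminus W$. For the description supplied by Lemma 3, this filter contains $h$, and (7) bounds its load. □

### C. Reducing the Number of Tests to $\log_2D$

The sensor can find a dominant term of $\sum_ka_k\psi_k(x)$ by binary search and check the remaining terms by random projections. The check sometimes fails, but its failure probability is Lipschitz in a parameter ranging over a cube. Such losses can be learned at bounded cost by chained exponential weights, in the manner of [12]. See [13] for a related bounded-loss result in the noiseless case.

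**Lemma 5.** *Given an integer $G\ge1$, $\rho\in(0,1)$, and losses $\ell_i:[0,1]^p\to[0,1]$ that are $G$-Lipschitz in the maximum norm, there are distributions $\nu_i$, depending only on $\ell_1,\dots,\ell_{i-1}$, such that for all $I$ and $\theta$,*

$$(1-\rho)\sum_{i\le I}\int\ell_i\,d\nu_i\le\sum_{i\le I}\ell_i(\theta)+\frac{(2\ln G+12)p}{\rho}.$$

*Proof.* Split the unit cube, at level $0$, into $N_0=G^p$ equal closed cubes. Split each cube of level $l\ge1$ into $N_l=4^p$. On a cube of level $l$, a loss varies by at most $\omega_l$, where $\omega_0=1$ and $\omega_l=4^{1-l}$. Put $\eta_l=\rho2^{-l-1}$.

We define distributions $\nu_{Q,i}$ on all cubes $Q$ by induction on $i$. Write $L_i(Q)=\sum_{j\le i}\int\ell_j\,d\nu_{Q,j}$. From a cube of level $l$, move to its child $Q'$ with probability proportional to $\exp(-\eta_lL_{i-1}(Q')/\omega_l)$. Let $\nu_{Q,i}$ be the law of the limit point of this descent from $Q$, and let $\nu_i$ be the distribution at the root.

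Exponential weights with rate $\eta$, on $N'$ experts with losses in $[0,1]$, has total loss at most $(\eta L'+\ln N')/(1-e^{-\eta})$, where $L'$ is the total loss of any expert [14]. Apply this at $Q$ to the losses $(\ell_i-\min_Q\ell_i)/\omega_l$. The subtracted minima are nonnegative, so every child $Q'$ satisfies

$$(1-\eta_l)L_I(Q)\le L_I(Q')+\omega_l\ln N_l/\eta_l.$$

Iterate along nested cubes containing $\theta$. Their losses converge to $\sum_{i\le I}\ell_i(\theta)$. Also $\prod_l(1-\eta_l)\ge1-\rho$, and the additive terms sum to $(2\ln G+8\ln4)p/\rho$. □

**Lemma 6.** *Halfspaces have a cover with parameters (8) and $R=O((D^2/\varepsilon)\ln2D)$ whose filters are random trees of depth at most $\lceil\log_2D\rceil+4$.*

*Proof.* Fix $h$ and take $\psi_k$, $a_k$ from Lemma 3.

*1. Routing.* Form a balanced binary tree with leaves $1,\dots,m$. At each node, compare the sums of $a_k\psi_k(x)$ over the two subtrees and move to the larger, going right in a tie. A point $x\in S\setminus h$ that reaches leaf $j$ satisfies

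$$a_k\psi_k(x)\le2D\,a_j\psi_j(x)\quad\text{for all }k,\tag{9}$$

because all terms are nonnegative and each step retains at least half of the sum.

Each test splits $S$ into two strictly separable parts. Replace it by the test of the minimum-norm vector $v$ with $\langle v,\bar x\rangle\ge1$ on one part and $\langle v,\bar x\rangle\le-1$ on the other. By the optimality conditions and Carathéodory's theorem, $v$ is determined by at most $D+1$ signed sample points. The resulting router $j(x)$ still satisfies (9) on $S\setminus h$.

*2. Scales.* For $k\ne j$, put

$$\kappa_{jk}\triangleq\min\big\{2D\psi_j(x)/\psi_k(x):\ x\in S\setminus h,\ j(x)=j,\ \psi_k(x)>0\big\},$$

with $\min\varnothing=\infty$. By (9), $\kappa_{jk}\ge a_k/a_j$. Let $W$ consist of the points $x$ at which all $\psi_k(x)\ge0$ and, for $j=j(x)$,

$$\kappa_{jk}\psi_k(x)\le2D\psi_j(x)\quad\text{for all }k\ne j,$$

where $\infty\cdot0=0$. Then $S\setminus h\subseteq W$.

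The functions $\psi_k$, the router and the scales are described by at most $3D^2$ indices of sample points or basis vectors, plus $O(D^2)$ bits. Hence (7) applies. Each description gives one candidate, as follows. Degenerate descriptions have $W=\varnothing$ and transmit everything.

*3. Verification.* Given $x$, let $j=j(x)$ and $F=\{k\ne j:\kappa_{jk}<\infty\}$. Put $u_j=\psi_j(x)$ and $u_k=\kappa_{jk}\psi_k(x)$ for $k\in F$. For a parameter $\theta\in[0,1]^{D\times D}$ and a vector $\zeta$ uniform in $[-1,1]^D$, withhold $x$ exactly when

$$\sum_{k\ne j,\ k\notin F}\zeta_k\psi_k(x)=0\quad\text{and}\quad u_j+\sum_{k\in F}\theta_{jk}u_k\ge\frac1{2D^2}\Big|\sum_{k\in F\cup\{j\}}\zeta_ku_k\Big|.\tag{10}$$

This takes four linear tests after routing. Let $\ell(\theta,x)$ be the probability of (10) over $\zeta$. It has three properties.

First, $\ell(\theta,x)=1$ on $W$. There the first sum vanishes. In the inequality, the left side is at least $u_j$ and the right side is at most $u_j$.

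Second, $\ell(\cdot,x)$ is $2D^3$-Lipschitz. If some $\psi_k(x)$ in the first sum is nonzero, then $\ell\equiv0$. If $u=0$, then $\ell$ is also constant. Otherwise the absolute value in (10) has density at most $1/\|u\|_\infty$, while the left side of the inequality is $D\|u\|_\infty$-Lipschitz in $\theta$.

Third, let $\theta^*_{jk}=a_k/(a_j\kappa_{jk})\in[0,1]$ for $k\ne j$. Then $\ell(\theta^*,x)=0$ for $x\in h$. Indeed, if all $\psi_k(x)$ in the first sum vanish, the left side of the inequality equals $\sum_ka_k\psi_k(x)/a_j<0$.

*4. Learning.* Apply Lemma 5 with $\rho=\varepsilon/4$ to $\ell_i(\theta)=y\,\ell(\theta,x)$, where $(x,y)$ is score $i$. The filter $f_i$ passes everything with probability $\rho$. Otherwise it uses (10) with $\theta\sim\nu_i$.

By the first property and (7), $\varphi(f_i)\le\varphi(h)+\varepsilon/2$ always. The expected probability that $f_i$ misses a positive is $(1-\rho)\mathbb E\int\ell_i\,d\nu_i$. By the third property, $\mathbb E\,\ell_i(\theta^*)\le\mathbb Ey-c(h)$. Taking expectations in Lemma 5 gives (3) with $R=4D^2(2\ln(2D^3)+12)/\varepsilon$. □

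## IV. Selection Algorithm

It remains to find a good candidate through the censored channel. We combine the exponential-weights bandit method [15] with a price on transmissions, as in Lagrangian approaches to knapsack constraints [16]. Here the price is set by the level of a token bucket.

**Algorithm 1.** *Given an $(n,N,R)$-cover, let $L=\lceil12/\varepsilon\rceil$, $\gamma=\varepsilon/12$ and $\beta=\varphi_*-\varepsilon/4$.*

1) *Start by transmitting every $\lceil1/\varphi_*\rceil$-th observation until one net block and one decoy block are collected.*

2) *Divide the remaining time into frames of $L$ slots. The last three slots of a frame are always transmitted, and supply one net point, one decoy and one score. These and the start-up transmissions are called probes. The other slots of a frame are called ordinary.*

3) *For $j\ge1$ and $k\le N$, give expert $e=(j,k)$ initial weight $\pi_1(e)=2^{-j}/N$. In frame $i$, it proposes the $i$-th filter of candidate $k$ of net block $j$ if $j\le J_i$, and the empty filter otherwise.*

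4) *Number the ordinary slots $t=1,2,\dots$, denote the proposals by $f_{e,t}$, and put $B_1=0$ and*
$$\lambda_t=e^{-\gamma B_t},\qquad w_t=\sum_e\pi_t(e)f_{e,t},\qquad q_t=w_t+\gamma(1-w_t).$$
*If $B_t<1$, install $\varnothing$. Otherwise install $X$ with probability $\gamma$, and with the remaining probability install a fresh draw from the proposal of an expert $e\sim\pi_t$. Then update*
$$\pi_{t+1}(e)\propto\pi_t(e)\exp(\gamma\xi_t(e)),\qquad\xi_t(e)\triangleq s_t(y_t-\lambda_t)\frac{f_{e,t}(x_t)-w_t(x_t)}{q_t(x_t)},$$
$$B_{t+1}=\min\big\{B_t+\beta-s_t,\ (2/\gamma)\ln(t+1)\big\}.$$

At the start of frame $i$, the edge holds $n+i-1\ge nJ_i$ net points and as many decoys, so every proposal is available. The updates use only transmitted data. Experts whose block has not yet arrived behave identically, so finitely many weights suffice at any time.

**Theorem 7.** *Given an $(n,N,R)$-cover of $\mathcal H$, Algorithm 1*

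1) *is admissible, and transmits at most $\varphi_*m+(24/\varepsilon)\ln(T+1)+4$ observations in any $m$ consecutive slots ending at slot $T$;*
2) *has lifetime regret at most $4n+13(R+\ln N+7)/\varepsilon$.*

*In particular, its lifetime regret is*

3) *$O((d/\varepsilon)\ln(1/\varepsilon))$ for every class of VC dimension at most $d$;*
4) *$O((D^2/\varepsilon)\ln(D/\varepsilon))$ for halfspaces, using unions of at most $D$ halfspaces;*
5) *$O((D^2/\varepsilon^2)\ln2D)$ for halfspaces, using trees of depth at most $\lceil\log_2D\rceil+4$.*

*Proof.* Claims 3–5 follow from claim 2 and Lemmas 2, 4 and 6.

*1. Channel use.* The start-up phase satisfies (1). Afterwards $B_t\ge0$ and $B_{t+1}\le B_t+\beta-s_t$, so every prefix of the ordinary slots has transmission rate at most $\beta$. Probes come last in each frame, so their rate in every prefix of the frames is at most $3/L\le\varepsilon/4$. This proves (1). In an arbitrary window, these three rates are exceeded by at most $1$, the initial bucket level, and $3$ transmissions, respectively. This proves claim 1.

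*2. Weight variation.* Condition on the whole infinite sequence of probes. The proposals are now fixed, and the observations in ordinary slots remain i.i.d. Fix an expert $e$, which may depend on the probes. Put $f_t=f_{e,t}$, $K=\ln(1/\pi_1(e))$ and $g_t=y_t-\lambda_t$. Below, functions are evaluated at $x_t$.

Under $\pi_t$, the variable $\xi_t$ has mean zero and second moment at most $s_tg_t^2w_t(1-w_t)/q_t^2$. Also $|\gamma\xi_t|\le1$. Using $\exp(z)\le1+z+z^2$ for $|z|\le1$, and the fact that weights never exceed one, we obtain for every prefix of the ordinary slots

$$\sum_t\xi_t(e)\le\frac K\gamma+\gamma\sum_t\frac{s_tg_t^2\,w_t(1-w_t)}{q_t^2}.$$

Let $o_t=\mathbb 1[B_t\ge1]$. Given the past and $(x_t,y_t)$, the mean of $s_t$ is $o_tq_t$. Since $w_t\le q_t=w_t+\gamma(1-w_t)$,

$$\mathbb E\sum_to_tg_t(f_t-s_t)\le\frac K\gamma+\gamma\,\mathbb E\sum_to_t(g_t^2-g_t)(1-w_t).$$

For a positive observation $g_t^2-g_t\le0$, so exploration pays for its own variance. For a negative one, $g_t^2-g_t\le2\lambda_t$.

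If $o_t=0$, then $s_t=0$ and $\lambda_t>\exp(-\gamma)$, which gives $g_tf_t\le1-\lambda_t\le2\gamma\lambda_t$. Combining the two cases,

$$\mathbb E\sum_t\big(c(f_t)-y_ts_t\big)\le\frac K\gamma+\mathbb E\sum_t\lambda_t\big(\varphi(f_t)-s_t+2\gamma\big).\tag{11}$$

*3. Price variation.* The bucket update implies

$$\lambda_{t+1}\le\lambda_t\exp(\gamma(s_t-\beta))+(t+1)^{-2}\le\lambda_t+\gamma\lambda_t(s_t-\beta+\gamma)+(t+1)^{-2}.$$

Summing, with $\lambda_1=1$, gives $\sum_t\lambda_t(\beta-\gamma-s_t)\le2/\gamma$. Substitute this into (11) and use $\beta-3\gamma=\varphi_*-\varepsilon/2$:

$$\mathbb E\sum_t\big(c(f_t)-y_ts_t\big)\le\frac{K+2}\gamma+\sum_t\mathbb 1\big[\varphi(f_t)>\varphi_*-\varepsilon/2\big].\tag{12}$$

*4. Choice of the expert.* Fix $h$ with $\varphi(h)\le\varphi_*-\varepsilon$. Let $j_*$ be the first net block that has a candidate satisfying (3), and let $e$ be the corresponding expert. The blocks are independent, so $\mathbb E(j_*-1)\le1/n$. Hence $\mathbb EK\le\ln N+2$. The expert is inactive for $(j_*-1)n$ frames, which is at most one frame in expectation.

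Net points are independent of decoys and scores, so (3) holds conditionally on all net points. Averaging (12), the regret in the ordinary slots of any number of complete frames is at most

$$L(R+1)+L+(\ln N+4)/\gamma.$$

Probe slots within frames have nonpositive regret. Start-up costs at most $2n\lceil1/\varphi_*\rceil c(h)\le4n$, and an incomplete last frame costs at most $L$. Since $L\le13/\varepsilon$, claim 2 follows. □

If some benchmark filter with slack passes all positives, Theorem 7 bounds the expected number of misses over infinite time. Almost surely, there is then a last missed positive.

The downlink rate can be reduced by any integer factor $m$. Replace each slot by $m$ slots sharing one filter, keep one observation from each probe, and replace $s_t$, $y_ts_t$ and $\xi_t$ by their averages. Means and ranges are preserved, and second moments do not increase. The same proof gives admissibility and a regret bound $m$ times larger.

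## V. Limits of Sensor-Edge Cooperation

### A. Dependence on the Bandwidth Slack

The next proof combines a random set system with a standard change of measure. In this system, no small sample is informative about many hypotheses, however it is selected.

**Theorem 8.** *Given $d\ge10$, $\varphi_*\le1/2$ and $\varepsilon\le2^{-14}\varphi_*$, there is a finite class of VC dimension at most $d$ for which every admissible protocol has lifetime regret $\Omega((d/\varepsilon)\ln(1/\varepsilon))$. This holds even if the feature distribution is known.*

*Proof.* Let $Q\ge256$ be the largest power of two not exceeding $1/(128\varepsilon)$. Put

$$j=\lfloor(d-1)/9\rfloor,\quad k=j\log_2Q,\quad M=kQ/128,\quad T=4QM,\quad N=2^{3k},\quad a=2^{2k}/8.$$

*1. The class.* Let $V=[2^{6k}/Q]\times[Q]$. Let $G_1,\dots,G_N\subset V$ be the graphs of independent uniformly random functions from the first factor to the second. Each has density $1/Q$, and contains $m$ given distinct points with probability at most $Q^{-m}$.

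A graph meets a given $M$-point set in at least $k$ points with probability at most $\binom MkQ^{-k}\le32^{-k}$. At least $a$ graphs do so with probability at most $(eN32^{-k}/a)^a\le2^{-a}$. There are at most $2^{6kM}\le2^{a/2}$ such sets.

Shattering $m=9j+2$ points requires $m$ distinct graphs, each containing a prescribed $m-1$ of the points. This happens with probability at most $(|V|NQ^{1-m})^m=Q^{-m}$.

We can therefore fix graphs of VC dimension at most $d$ such that

$$\text{every set of at most }M\text{ points meets fewer than }a\text{ graphs in at least }k\text{ points.}\tag{13}$$

Add a point $\star$ and let $h_\theta=\{\star\}\cup G_\theta$.

*2. The distributions.* Give $\star$ mass $p$ and spread the rest uniformly on $V$, where $p+(1-p)/Q=\varphi_*-\varepsilon$. Since $1/Q<256\varepsilon$, we have $0\le p\le1/2$. Under $P_\theta$, labels equal one on $h_\theta$ and are fair coins elsewhere. Under $P_0$, they equal one at $\star$ and are fair coins on $V$.

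*3. Information.* Let $E_\theta$ be the event that at least $k$ of the first $M$ transmissions from $V$, within $T$ slots, lie in $G_\theta$. Let $F$ be the event that no point of $V$ arrives twice in these slots. Its complement has probability at most $T^2/(2|V|)\le2^{-11}$.

Condition on the features and the internal randomness. Up to the $k$-th transmission from $G_\theta$, the received labels have likelihood ratio at most $2^k$ between $P_\theta$ and $P_0$. Thus $P_\theta(E_\theta\cap F)\le2^kP_0(E_\theta\cap F)$. By (13), fewer than $a$ of the events $E_\theta$ occur on $F$. So some $\theta$ has $P_\theta(E_\theta\cap F)\le2^ka/N=1/8$. Fix this $\theta$.

*4. Regret.* Let $Y$ count the withheld arrivals in $G_\theta$, let $Z$ count the transmissions outside $h_\theta$, and put $r=\operatorname{Reg}_T(h_\theta)$. In expectation, half of those transmissions are positive. Definition (2) and admissibility give, respectively,

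$$r\ge\mathbb EY-\mathbb EZ/2,\qquad r\ge\mathbb EZ/2-\varepsilon T.$$

Hence $3r\ge\mathbb E[Y+Z/2]-2\varepsilon T$, where $2\varepsilon T\le M/16$.

The number of arrivals in $G_\theta$ is binomial with mean at least $2M$. It is below $M$ with probability at most $e^{-M/4}\le e^{-4}$. So with probability at least $1/2$, there are $M$ or more such arrivals and $E_\theta$ fails.

On this event, if at least $M$ points of $V$ are transmitted, then $Z\ge M-k\ge M/2$. Otherwise $Y\ge M-k\ge M/2$. It follows that $3r\ge M/8-M/16$. Thus $r\ge kQ/6144$, which has the claimed order. □

### B. Complexity of the Sensor

A disjunction of $k$ tests withholds one convex polyhedron with $k$ constraints. A tree of depth $k$ withholds at most $2^k$ such polyhedra. One statement covers both.

**Theorem 9.** *Given*

1) *$D\ge2$, $\varphi_*\le1/2$ and $\varepsilon\le\min\{\varphi_*/2,\,1/(12D)\}$;*
2) *integers $M\ge1$ and $k\ge0$ with $M(k+1)\le D$;*
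3) *an admissible protocol whose withheld set is always a union of at most $M$ polyhedra, each defined by at most $k$ strict or weak affine inequalities;*

*for every $T$ there is a finitely supported distribution, labeled exactly by a halfspace $h$ of load $\varphi_*-\varepsilon$, such that*

$$\operatorname{Reg}_T(h)\ge\frac1{33m}\Big\lfloor\log_2\frac T{\lceil1/\varepsilon\rceil}\Big\rfloor,\qquad m\triangleq(k+1)\binom{D+1}{k+2}.$$

*Proof.* Denote the integer part by $S$. Since $h$ misses nothing, the regret is the expected number of misses, so we may assume $S\ge1$. Note that $m\ge D$.

*1. The target.* Identify $\mathbb R^D$ with $\{x\in\mathbb R^{D+1}:\sum_ix_i=1\}$, which contains the basis vectors $e_0,\dots,e_D$. Affine functions become linear forms. Put $K=D+1$, $B=3D^3$ and $\Delta_s=B^{S-s}$. Draw independent uniform digits $\sigma_{i,s}\in\{0,\dots,B-1\}$ and define

$$v_{i,s}=2iB^S+\sum_{s'=1}^{s}\sigma_{i,s'}\Delta_{s'},\qquad h=\Big\{x:\sum_iK^{v_{i,S}}x_i<0\Big\}.$$

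All the vertices $e_i$ are negative, and $2e_0-e_1$ is positive.

*2. Rare positives.* For each stage $1\le s\le S$, each $J\subseteq\{0,\dots,D\}$ of size $k+2$, and each $j\in J\setminus\{\min J\}$, take the vector

$$\sum_{i\in J\setminus\{j\}}K^{-v_{i,s}}e_i-K^{\Delta_s-v_{j,s}}e_j.$$

Its coordinate sum is positive, because $v_{j,s}-v_{\min J,s}>\Delta_s$. Normalize it to a point $x_{s,J,j}$. Since $0\le v_{i,S}-v_{i,s}\le\Delta_s-1$ and $DK^{\Delta_s-1}<K^{\Delta_s}$, this point lies in $h$. Each stage has $m$ points, which depend only on the digits up to that stage.

Put $T_s=2^s\lceil1/\varepsilon\rceil\le T$ and $p_s=1/(8T_s)$. Divide mass $p_s$ equally among the points of stage $s$. Give $2e_0-e_1$ the mass $\varphi_*-\varepsilon-\sum_sp_s>0$. Divide the rest equally among the vertices, so that each has mass at least $1/(3D)$. The indices of the arriving points are drawn independently of the digits.

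*3. One constraint excludes one point.* Let $E_{t,s}$ be the event that no point of stage $s$ or later has arrived before slot $t$, and that $A_t$ withholds every vertex. Conditionally on this event, on $A_t$, and on the earlier digits, the stage-$s$ digits are still independent and uniform.

Since $D+1>M(k+1)$, one withheld polyhedron contains $k+2$ vertices. Let $J$ be their index set. Each of its constraints has the form $\langle w,x\rangle\ge0$ with $w_i\ge0$ on $J$, or $\langle w,x\rangle>0$ with $w_i>0$ on $J$. If one constraint excludes both $x_{s,J,j}$ and $x_{s,J,l}$, then $w_j,w_l>0$ and

$$\big|\log_K(w_j/w_l)-(v_{j,s}-v_{l,s})\big|\le\Delta_s.$$

Given $\sigma_{l,s}$, at most three values of $\sigma_{j,s}$ satisfy this. A union bound over constraints and pairs gives probability at most $3k\binom{k+1}2/B\le1/2$. Outside that event, the $k$ constraints cannot exclude all $k+1$ points $x_{s,J,j}$, so one of them is withheld. Slot $t$ therefore misses a stage-$s$ point with probability at least $\Pr[E_{t,s}]\,p_s/(2m)$.

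*4. Summation.* Let $r$ be the expected number of misses by time $T$, averaged over the digits. By admissibility, at most $\varepsilon T_s+r$ negatives are transmitted in expectation by time $T_s$. So the expected number of slots $t\le T_s$ in which $A_t$ passes a vertex is at most $3D(\varepsilon T_s+r)\le T_s/4+3Dr$.

A point of stage $s$ or later arrives by time $T_s$ with probability at most $2p_sT_s=1/4$. Hence $\sum_{t\le T_s}\Pr[E_{t,s}]\ge T_s/2-3Dr$. Summing over stages, with $\sum_sp_s\le\varepsilon/8$ and $m\ge D$,

$$r\ge\sum_{s\le S}\frac{p_s}{2m}\Big(\frac{T_s}2-3Dr\Big)\ge\frac S{32m}-\frac{3\varepsilon}{16}\,r.$$

As $\varepsilon\le1/24$, this gives $r\ge S/(33m)$. Some choice of the digits attains the average. □

Taking $M=1$ and $k=D-1$ shows that the $D$ tests in Theorem 7 are necessary for a disjunction. In this case $m=D$, and the bound includes every protocol that uses a single hyperplane. Taking $M=2^k$ shows that trees with bounded regret require $(k+1)2^k>D$. For the parameters of Theorem 9, the least sufficient depth $k_*$ therefore satisfies

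$$\log_2D-\log_2\log_2D-1<k_*\le\lceil\log_2D\rceil+4.$$

## VI. Conclusions

A sensor filter can be learned through the channel it controls, under a hard bandwidth limit, at a total cost that does not grow with time. For classes of VC dimension $d$ and slack $\varepsilon$, the optimal worst-case cost has order $(d/\varepsilon)\log(1/\varepsilon)$. For linear benchmarks, bounded cost depends on the structure of the sensor. It takes exactly $D$ tests in a disjunction and $(1+o(1))\log_2D$ tests in a tree.

The edge algorithm maintains exponentially many experts in the dimension, and no claim is made about its running time. The optimal dependence on $D$ and $\varepsilon$ for the two restricted sensors also remains open.

## References

[1] I. Burago and M. Levorato, "Randomized edge-assisted on-sensor information selection for bandwidth-constrained systems," in *Asilomar Conference on Signals, Systems, and Computers*, 2018.

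[2] A. Badanidiyuru, J. Langford, and A. Slivkins, "Resourceful contextual bandits," in *COLT*, 2014.

[3] Z. Chen *et al.*, "Contextual decision-making with knapsacks beyond the worst case," arXiv:2211.13952, 2022.

[4] S. Goel, S. Hanneke, S. Moran, and A. Shetty, "Adversarial resilience in sequential prediction via abstention," in *NeurIPS*, 2023.

[5] M. Blanchard, E. Edelman, S. Goel, S. Narayanan, and J. Yu, "Tight mistake–abstention tradeoffs for sequential prediction under adversarial injections," arXiv:2611.28579, 2026.

[6] O. Montasser, "Agnostic online learning with reliable abstention," arXiv:2611.37947, 2026.

[7] M. Braverman, G. Kol, S. Moran, and R. R. Saxena, "Convex set disjointness, distributed learning of halfspaces, and LP feasibility," arXiv:1909.03547, 2019.

[8] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory of Probability and Its Applications*, vol. 16, no. 2, pp. 264–280, 1971.

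[9] N. Haghtalab, Y. Han, A. Shetty, and K. Yang, "Oracle-efficient online learning for smoothed adversaries," in *NeurIPS*, 2022.

[10] A. Pacchiano, S. Singh, E. Chou, A. Berg, and J. Foerster, "Neural pseudo-label optimism for the bank loan problem," in *NeurIPS*, 2021.

[11] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," technical report, University of California, Santa Cruz, 1986.

[12] N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz, "Algorithmic chaining and the role of partial feedback in online nonparametric learning," in *COLT*, 2017.

[13] A. Liu, R. Paes Leme, and J. Schneider, "Optimal contextual pricing and extensions," in *SODA*, 2021.

[14] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *Journal of Computer and System Sciences*, vol. 55, no. 1, pp. 119–139, 1997.

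[15] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, vol. 32, no. 1, pp. 48–77, 2002.

[16] N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins, "Adversarial bandits with knapsacks," arXiv:1811.11881, 2018.
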